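# Adjoint Weights and Dynamic Programming for Multidimensional Stochastic Recursive Optimal Control Problems and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controlled forward-backward stochastic systems with a vector-valued backward component, for which Bellman's principle fails in general. We assume that the data are continuously differentiable, the coefficients are Lipschitz, the forward diffusion coefficient does not contain $Z$, and the decoupling fields are Lipschitz uniformly in the control. The last condition is automatic for decoupled systems. No convexity is assumed. We prove that the forward adjoint process $q$ of the maximum principle restores Bellman's principle: at each later time $s$, an optimal control minimizes $q(s)\cdot Y(s)$ among all continuations. The backward adjoint process and $Y$ form a supergradient of a value function that has $q$ as an additional state. For deterministic coefficients continuous in time, this function is the unique viscosity solution of a generalized HJB equation among continuous support functions that are Lipschitz in the state. Applications to pooled funds and leader-follower problems are given.

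## 1. Introduction

Backward stochastic differential equations (BSDEs), in the nonlinear form of Pardoux and Peng [1], describe the recursive utilities of Duffie and Epstein [2]. Two methods are available for optimizing a criterion defined by a BSDE. The maximum principle was obtained by Peng [3], and was extended to fully coupled systems by Wu [4] and to nonconvex control domains by Hu [5]. The adjoint equation of [3, 4] has a backward component $p$ and a forward component $q$. Dynamic programming and the generalized Hamilton-Jacobi-Bellman (HJB) equation are due to Peng [6]. For fully coupled systems, see Li and Wei [7] and Hu et al. [8].

For classical problems, the link between the two methods is presented in Yong and Zhou [9]. For recursive problems, Shi and Yu [10] proved that $p=V_xq$ when the value function $V$ is smooth, and asked what remains true without smoothness. Nie et al. [11] answered in terms of semijets. Hu et al. [12] treated fully coupled systems, and Hu et al. [13] treated evolution equations. All these connections concern a *scalar* backward component $Y$. In that case $q$ is a scalar factor of constant sign, and it can be divided out.

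The maximum principle does not need $Y$ to be scalar (see [5]). Dynamic programming does, because it rests on the comparison theorem. Vector-valued $Y$ arise when several recursive utilities are combined, when the criterion is nonlinear in several expectations, and when a leader anticipates the reaction of a follower.

Karnam et al. [14] studied the resulting time inconsistency. They proposed to cure it by letting the criterion move with time, and constructed such a criterion for linear systems. A moving linear criterion is called a moving scalarization, after Feinstein and Rudloff [15]. The work closest to ours is that of İşeri and Zhang [16]. They obtain a moving scalarization when their set-valued HJB equation has a classical solution, an associated closed-loop system is well posed, and the attainable sets are strictly convex. They leave the nonconvex case open [16, Remark 7.1]. In economics, multipliers are used as state variables by Dumas et al. [17] and Marcet and Marimon [18], under concavity or saddle point assumptions.

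This leads to the following question. Is there a principle of optimality behind the multidimensional maximum principle? We show that there is, and that $q$ supplies its weights. Our hypotheses, (H1)–(H3) below, are Lipschitz and $C^1$ coefficients, a $C^1$ criterion, a forward diffusion coefficient free of $Z$, and uniformly Lipschitz decoupling fields. The coefficients may be random and the system may be fully coupled. Let $V(s,x,\lambda)$ be the infimum of $\lambda\cdot Y(s)$ from the state $x$.

1. Along every optimal trajectory, $q\cdot Y=V(s,X,q)$, and $(p,Y)$ is a supergradient of $V$ at $(X,q)$ (Theorem 5). Thus a moving scalarization exists without convexity of the data or smoothness of $V$.
2. If the first derivatives of the data are Lipschitz, the identity holds with mean error $O(\sqrt\kappa)$ for $\kappa$-optimal controls. Moreover, every supergradient at the initial time comes from the adjoint processes of a minimizing sequence (Theorem 6).
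3. For deterministic coefficients continuous in time, $V$ is the unique viscosity solution of a generalized HJB equation in a natural class (Theorem 9). When $V$ is smooth, we obtain vector forms of the formulas of [10] (Theorem 10).

The main tool is a lottery between two controls, drawn from a very short Brownian increment. A Lipschitz generator has no time to react to it, so the lottery acts linearly on $Y$. Related convexity effects for BSDEs appear in Buckdahn et al. [19] and Bouchard et al. [20]. Lemma 7 is a version of the geometric dynamic programming principle of Soner and Touzi [21]; see also [14, 16].

Section 2 states the problem and proves three lemmas. Section 3 contains the main results. Section 4 gives applications and examples, and Section 5 concludes.

*Notations.* A dot denotes the Euclidean scalar product of vectors or matrices, and $\operatorname{sgn}a=a/|a|$, with $\operatorname{sgn}0=0$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\|\cdot\|_r$ for the $L^r(\Omega)$ norm. For a triple $\Theta=(X,Y,Z)$ on a time interval, $\|\Theta\|_r$ is the $L^r$ norm of $\sup|X|+\sup|Y|+(\int|Z|^2ds)^{1/2}$. The Fréchet superdifferential is denoted by $D^+$. Constants $C$ may change from line to line and never depend on the control.

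## 2. Problem Statement and Preliminaries

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$, with augmented filtration $\{\mathcal F_s\}$. Let $U$ be a separable metric space, and let $\mathcal U$ be the set of progressively measurable $U$-valued processes on $[0,T]$. For $u\in\mathcal U$, consider $\Theta=(X,Y,Z)$ with values in $\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times d}$ satisfying

$$
\begin{aligned}
dX(s)&=b(s,\Theta(s),u(s))\,ds+\sigma(s,X(s),Y(s),u(s))\,dW(s),\\
-dY(s)&=f(s,\Theta(s),u(s))\,ds-Z(s)\,dW(s),
\end{aligned}\tag{1}
$$

$$
X(t)=\xi,\qquad Y(T)=\phi(X(T)).\tag{2}
$$

An adapted solution of (1) on an interval, with $\|\Theta\|_2<\infty$ and no boundary conditions imposed, is called a *$u$-trajectory*. We make two assumptions.

**(H1)** The coefficients $b,\sigma,f$ are progressively measurable and continuous in $u$, and $\phi$ is $\mathcal F_T$-measurable. All four are $K$-Lipschitz in $(x,y,z)$ and bounded by $K$ at $(x,y,z)=0$.

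**(H2)** For all $u\in\mathcal U$, $t\in[0,T]$ and $\xi\in L^2(\mathcal F_t)$, there is exactly one $u$-trajectory $\Theta^{t,\xi;u}$ satisfying (2). For a constant $L$ independent of $u$ and $t$,

$$
|Y^{t,\xi;u}(t)-Y^{t,\xi';u}(t)|\le L|\xi-\xi'|\quad\text{a.s.}\tag{3}
$$

**Remark 1.** If $b,\sigma$ do not depend on $(y,z)$, as in [10, 16], then (H2) follows from (H1) for all $T$ and $m$, by standard SDE and BSDE estimates. For fully coupled systems, (H2) is the usual condition that a regular decoupling field exists [22]. It holds for small $T$, and Section 4.2 gives a coupled case with arbitrary $T$.

Put $\theta^u(t,x)=Y^{t,x;u}(t)$, choosing a version that is $L$-Lipschitz in $x$. By (3) and uniqueness, solutions of (1)–(2) satisfy $Y(s)=\theta^u(s,X(s))$. Uniqueness also gives *locality*: if $A\in\mathcal F_t$ and $u=v$ on $(t,T]\times A$, then $\theta^u(t,\cdot)=\theta^v(t,\cdot)$ on $A$.

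**Problem (MRSOCP).** Given $x_0\in\mathbb R^n$ and $h:\mathbb R^m\to\mathbb R$, minimize $J(u)=h(Y^{0,x_0;u}(0))$ over $\mathcal U$.

We define the value function, which depends on a weight $\lambda\in\mathbb R^m$, by

$$
V(t,x,\lambda)=\operatorname*{ess\,inf}_{u\in\mathcal U}\ \lambda\cdot\theta^u(t,x).\tag{4}
$$

For each $t$ we take the infimum over a countable family of controls that realizes (4) at all rational $(x,\lambda)$. This version is continuous in $(x,\lambda)$, by (3) and the bound (6) below.

**Lemma 2 (stability).** *Let (H1)–(H2) hold and let $r\ge2$. Every $u$-trajectory $\Theta'$ on $[t,s]$ satisfies, on that interval,*

$$
\|\Theta'-\Theta^{t,\xi;u}\|_r\le C\big(\|X'(t)-\xi\|_r+\|Y'(s)-\theta^u(s,X'(s))\|_r\big).\tag{5}
$$

*The same estimate holds conditionally on $\mathcal F_t$. Moreover,*

$$
\|\Theta^{t,x;u}\|_r+|\theta^u(t,x)|\le C(1+|x|),\tag{6}
$$

$$
\Big\|\sup_{[t,t+\delta]}|X^{t,x;u}-x|\Big\|_2+\big\|\theta^u(t,x)-\mathbb E_t\theta^u(t+\delta,x)\big\|_2\le C(1+|x|)\sqrt\delta.\tag{7}
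$$

*If $u^j\to u$ in measure, then $\theta^{u^j}(t,x)\to\theta^u(t,x)$ in $L^2$.*

*Proof.* We use the standard short-time result, which is proved by contraction (see Delarue [23]). On an interval of length at most $\delta_0(K,L,r)$, system (1) with a given initial state and an $L$-Lipschitz terminal function has a unique solution. Suppose that the initial state, the terminal function and the coefficients are perturbed additively by $e_0$, $e_1$ and a process $e$. Then the solution changes in $\|\cdot\|_r$ by at most $C(\|e_0\|_r+\|e_1\|_r+[e])$, where $[e]=\|(\int|e|^2ds)^{1/2}\|_r$.

Let $\Theta'$ solve (1) with an error $e$. Divide $[t,s]$ into short intervals $[t_i,t_{i+1}]$, and set $D_i=Y'(t_i)-\theta^u(t_i,X'(t_i))$. Comparing $\Theta'$ with $\Theta^{t_i,X'(t_i);u}$ gives
$$\|D_i\|_r\le C(\|D_{i+1}\|_r+[e]).$$
This bounds all the $D_i$. Comparing $\Theta'$ with $\Theta^{t,\xi;u}$ on successive intervals now yields (5), with the additional term $C[e]$. The conditional form follows on replacing $\Theta'$ by $\Theta^{t,\xi;u}$ outside an arbitrary event of $\mathcal F_t$.

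Taking $\Theta'=0$ and $s=T$ gives (6). Viewing $\Theta^{t,x;u}$ as a perturbed $u^j$-trajectory gives the last assertion, by dominated convergence.

By (6) and the Cauchy-Schwarz inequality, the integrals of $|b|$ and $|f|$ over $[t,t+\delta]$ have $L^2$ norm at most $C(1+|x|)\sqrt\delta$. The same bound holds for $\sup|\int\sigma\,dW|$, because $\sigma$ does not contain $Z$. Together with
$$\theta^u(t,x)=\mathbb E_t\Big[\theta^u(t+\delta,X(t+\delta))+\int_t^{t+\delta}f\,ds\Big],$$
this proves (7). ∎

To introduce the adjoint equation, we need one more assumption.

**(H3)** The functions $b,\sigma,f,\phi$ are continuously differentiable in $(x,y,z)$, and $h$ is continuously differentiable.

Define the Hamiltonian $H=p\cdot b+k\cdot\sigma+q\cdot f$. Along $\Theta=\Theta^{0,x;u}$, the adjoint equation of the maximum principle [3, 4] is

$$
\begin{aligned}
dq(s)&=H_y(s)\,ds+H_z(s)\,dW(s),& q(0)&=\lambda,\\
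-dp(s)&=H_x(s)\,ds-k(s)\,dW(s),& p(T)&=\phi_x(X(T))^\top q(T).
\end{aligned}\tag{8}
$$

**Lemma 3 (adjoint processes).** *Let (H1)–(H3) hold. Then (8) has a unique square-integrable solution, and $\|(q,p,k)\|_2\le C|\lambda|$. For each $s$, almost surely, the function $x'\mapsto q(s)\cdot\theta^u(s,x')$ is differentiable at $X(s)$ with gradient $p(s)$. If $\lambda\ne0$, then almost surely $q$ never vanishes.*

*Proof.* First let $(q,p,k)$ be any square-integrable solution on an interval $[t,T]$, with $q(t)$ arbitrary. Let $\Theta+\Delta\Theta$ be a $u$-trajectory on $[s_1,s_2]\subset[t,T]$. Itô's formula gives

$$
(q\cdot\Delta Y-p\cdot\Delta X)(s_1)=\mathbb E_{s_1}\Big[(q\cdot\Delta Y-p\cdot\Delta X)(s_2)+\int_{s_1}^{s_2}\mathcal R\,ds\Big],\tag{9}
$$

where $\mathcal R=H(\Theta+\Delta\Theta)-H(\Theta)-\nabla H(\Theta)\cdot\Delta\Theta$.

By (H3), $|\mathcal R|\le\gamma|\Delta\Theta|$, where $0\le\gamma\le C(|p|+|q|+|k|)$ and $\gamma\to0$ in measure as $\|\Delta\Theta\|_2\to0$. Hence $\mathbb E\int\gamma^2ds\to0$. If both trajectories satisfy the terminal condition, then likewise $|(q\cdot\Delta Y-p\cdot\Delta X)(T)|\le\gamma_T|\Delta X(T)|$, with $\|\gamma_T\|_2\to0$.

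For $\zeta\in L^2(\mathcal F_s)$, set
$$\mathcal E(\zeta)=q(s)\cdot[\theta^u(s,X(s)+\zeta)-Y(s)]-p(s)\cdot\zeta.$$
Apply (9) to $\Theta^{s,X(s)+\zeta;u}$ and use the conditional form of (5). We obtain

$$
|\mathcal E(\zeta)|\le C|\zeta|\Big(\mathbb E_s\Big[\gamma_T^2+\int_s^T\gamma^2\Big]\Big)^{1/2}.\tag{10}
$$

In particular,

$$
\mathbb E|\mathcal E(\zeta)|=o(\|\zeta\|_2),\qquad \mathbb E\int|\mathcal R|\,ds=o(\|\Delta\Theta\|_2).\tag{11}
$$

Let $m_j$ be the supremum of $|\mathcal E(\zeta)|/|\zeta|$ over rational $\zeta$ with $0<|\zeta|\le1/j$. Choose an $\mathcal F_s$-measurable $\zeta_j$ that attains it within $1/j$. By (10), $m_j\to0$ in probability, and hence almost surely by monotonicity. This proves the differentiability, and shows that $|p|\le L|q|$.

System (8) is linear with bounded coefficients, and $H_z$ does not contain $k$. The short-time result therefore applies to it. Once it is uniquely solvable on $[t,T]$ for every $q(t)$, linearity and the preceding bound give $p(t)=\Pi q(t)$, where $\Pi$ is an $\mathcal F_t$-measurable matrix of operator norm at most $L$. Thus the interval can be extended to the left by a fixed length. Finitely many steps give existence, uniqueness and the norm bound.

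Finally, let $\lambda\ne0$ and let $\tau$ be the first zero of $q$. Before $\tau$, put $\hat p=p/|q|$ and $\hat k=k/|q|$. Itô's formula gives
$$d|q|=|q|(\alpha\,ds+\beta\,dW),\qquad d\hat p=\mu\,ds+(\hat k-\hat p\beta)\,dW,$$
with $|\beta|\le C$ and $|\alpha|+|\mu|\le C(1+|\hat k|)$. Since $|\hat p|\le L$, Itô's formula for $|\hat p|^2$ and localization give $\mathbb E\int_0^{\tau\wedge T}|\hat k|^2ds<\infty$. So $\log|q|$ has a finite limit at $\tau\wedge T$, and $q$ has no zero. ∎

**Lemma 4 (mixing).** *Let (H1)–(H2) hold, and let $u,v\in\mathcal U$, $s<T$ and $\varepsilon\in[0,1]$. Choose an event $A_\delta$ of probability $\varepsilon$ that is determined by $W(s+\delta)-W(s)$. Let $u^\delta=v$ on $(s+\delta,T]\times A_\delta$, and $u^\delta=u$ elsewhere. Then, for every $x$,*

$$
\theta^{u^\delta}(s,x)\longrightarrow(1-\varepsilon)\theta^u(s,x)+\varepsilon\theta^v(s,x)\quad\text{in }L^2\text{ as }\delta\downarrow0.\tag{12}
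$$

*Proof.* The constant in (7) does not depend on the control. By (7) and locality,
$$\theta^{u^\delta}(s,x)=\mathbb E_s\big[1_{A_\delta^c}\theta^u(s+\delta,x)+1_{A_\delta}\theta^v(s+\delta,x)\big]+O(\sqrt\delta)\quad\text{in }L^2.$$
For the fixed control $u$, we have $\theta^u(s+\delta,x)\to\theta^u(s,x)$ in $L^2$, by (3) and the continuity of $X^{s,x;u}$ and $Y^{s,x;u}$. The same holds for $v$. Since $A_\delta$ is independent of $\mathcal F_s$, (12) follows. ∎

## 3. Relationship between Maximum Principle and Dynamic Programming

### 3.1. The Principle of Optimality

We can now state the central theorem.

**Theorem 5.** *Let (H1)–(H3) hold. Let $\bar u$ be optimal for Problem (MRSOCP), with state $\bar\Theta$, and let $(q,p,k)$ solve (8) with $\lambda=h_y(\bar Y(0))$. Then for every $s\in[0,T]$, almost surely,*

$$
q(s)\cdot\bar Y(s)=V(s,\bar X(s),q(s)),\tag{13}
$$

$$
(p(s),\bar Y(s))\in D^+_{x,\lambda}V(s,\bar X(s),q(s)).\tag{14}
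$$

*It suffices that $\bar u$ be optimal among the controls that differ from it on a set of sufficiently small $ds\times d\mathbb P$ measure.*

*Proof.* At $s=T$, (13) is trivial. Fix $s<T$ and $v\in\mathcal U$, and put $g=\theta^v(s,\cdot)-\theta^{\bar u}(s,\cdot)$. For $\varepsilon\in(0,1]$, let $u^\delta$ be the control of Lemma 4 built from $\bar u$ and $v$. Write $\Theta^\delta=\Theta^{0,x_0;u^\delta}$.

The random functions
$$e^\delta=\theta^{u^\delta}(s,\cdot)-\theta^{\bar u}(s,\cdot)-\varepsilon g$$
are $2L$-Lipschitz and bounded by $C(1+|x|)$. By Lemma 4 they tend to zero locally uniformly in probability. Since $X^\delta(s)$ is bounded in $L^8$, we have $e^\delta(X^\delta(s))\to0$ in $L^4$. We may therefore fix $\delta$ so small that

$$
Y^\delta(s)=\theta^{\bar u}(s,X^\delta(s))+\varepsilon g(X^\delta(s))+\varrho,\qquad\|\varrho\|_4\le\varepsilon^2.\tag{15}
$$

On $[0,s]$, the triple $\Theta^\delta$ is a $\bar u$-trajectory. By (5) and (15), the difference $\Delta\Theta=\Theta^\delta-\bar\Theta$ satisfies $\|\Delta\Theta\|_4\le C\varepsilon$ there. Apply (9) on $[0,s]$, substitute (15), and use that $g$ is $2L$-Lipschitz:

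$$
\lambda\cdot\Delta Y(0)=\varepsilon\,\mathbb E[q(s)\cdot g(\bar X(s))]+\mathbb E\Big[\mathcal E(\Delta X(s))+\int_0^s\mathcal R\Big]+O(\varepsilon^2).\tag{16}
$$

By (11) and the differentiability of $h$,

$$
J(u^\delta)-J(\bar u)=\varepsilon\,\mathbb E[q(s)\cdot g(\bar X(s))]+o(\varepsilon).\tag{17}
$$

The controls $u^\delta$ and $\bar u$ differ on a set of measure at most $\varepsilon T$. Hence $\mathbb E[q(s)\cdot g(\bar X(s))]\ge0$.

Let $B=\{q(s)\cdot g(\bar X(s))<0\}\in\mathcal F_s$. Apply the last inequality to the control that equals $v$ on $(s,T]\times B$ and $\bar u$ elsewhere. By locality, $\mathbb P(B)=0$. Thus $q(s)\cdot\bar Y(s)\le q(s)\cdot\theta^v(s,\bar X(s))$ almost surely, for every $v$. This is (13).

Almost surely, $V(s,x,\mu)\le\mu\cdot\theta^{\bar u}(s,x)$ for all $(x,\mu)$, with equality at $(\bar X(s),q(s))$ by (13). By Lemma 3 and (3), the right side is differentiable at this point with gradient $(p(s),\bar Y(s))$. This proves (14). ∎

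When $h_y(\bar Y(0))\ne0$, the weights in (13) never vanish, by Lemma 3. For $m=1$ they then keep their sign, and (13) is the usual Bellman principle. If $h$ is convex, (13) at $s=0$ is also sufficient for optimality.

The next result does not require an optimal control to exist.

**Theorem 6.** *Let (H1)–(H3) hold, and suppose that the first derivatives in (H3) are uniformly Lipschitz in $(x,y,z)$.*

*(i) Let $u\in\mathcal U$ have state $\Theta=\Theta^{0,x_0;u}$, and let $q$ be given by (8) with $\lambda=h_y(Y(0))$. Then, for all $s$,*

$$
0\le\mathbb E\big[q(s)\cdot Y(s)-V(s,X(s),q(s))\big]\le C\sqrt{J(u)-\inf J}.\tag{18}
$$

*(ii) For every $(x,\lambda)$, the set $D^+_{x,\lambda}V(0,x,\lambda)$ consists exactly of the limits of $(p^j(0),Y^j(0))$ along sequences of controls with $X^j(0)=x$, $q^j(0)=\lambda$ and $\lambda\cdot Y^j(0)\to V(0,x,\lambda)$.*

*Proof.* Now
$$|\mathcal R|\le C(|p|+|q|)|\Delta\Theta|^2+C|k|(|\Delta X|^2+|\Delta Y|^2),$$
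and the terminal remainder is at most $C|q(T)||\Delta X(T)|^2$. So (11) improves to

$$
\mathbb E|\mathcal E(\zeta)|\le C|\lambda|\|\zeta\|_4^2,\qquad\mathbb E\int|\mathcal R|\,ds\le C|\lambda|\|\Delta\Theta\|_4^2.\tag{19}
$$

(i) The derivation of (16) did not use optimality. By (19), formula (17) holds for $u$ with remainder at most $C\varepsilon^2$, uniformly in $u,v,s$. Put $\kappa=J(u)-\inf J$, which is bounded by (6). Then
$$\mathbb E\big[q(s)\cdot(Y(s)-\theta^v(s,X(s)))\big]\le\kappa/\varepsilon+C\varepsilon.$$
By locality, the minimum of $q(s)\cdot\theta^v(s,X(s))$ over finitely many controls is realized by a single control. Dominated convergence therefore lets us replace this quantity by $V(s,X(s),q(s))$. Optimizing over $\varepsilon\in(0,1]$ gives (18).

(ii) By (19) at $s=0$, the deterministic maps $\theta^u(0,\cdot)$ have uniformly Lipschitz derivatives. Their closure $\mathcal K$ in $C^1_{\rm loc}$ is thus compact, and it is convex by Lemma 4. We have $V(0,x,\lambda)=\min_{\theta\in\mathcal K}\lambda\cdot\theta(x)$.

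By Danskin's theorem (see [24, Section 3.4]), the superdifferential of the minimum of a compact $C^1$ family is the convex hull of the gradients of the minimizers. Here those gradients are $(\theta_x(x)^\top\lambda,\theta(x))$. They depend linearly on $\theta$, and the minimizers form a convex set. So the convex hull adds nothing, and Lemma 3 identifies these gradients with the stated limits. ∎

### 3.2. The Generalized HJB Equation

We turn to the Markovian case. Assumption (H3) is not needed in this subsection.

**(H4)** The coefficients are deterministic. There is a modulus of continuity $\varpi$ such that, for $\varphi=b,\sigma,f$,
$$|\varphi(t,x,y,z,u)-\varphi(s,x,y,z,u)|\le\varpi(|t-s|)(1+|x|+|y|+|z|).$$

Let $\mathcal U^t$ consist of the controls that, on $[t,T]$, are adapted to the increments of $W$ after $t$. For these controls $\theta^u(t,x)$ is deterministic, since the short-time construction can be carried out in the smaller filtration. Define the attainable set $\mathbb V(t,x)$ as the closure of $\{\theta^u(t,x):u\in\mathcal U^t\}$.

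**Lemma 7 (attainable sets).** *Let (H1), (H2) and (H4) hold. The sets $\mathbb V(t,x)$ are compact and convex. In the Hausdorff distance they are continuous in $(t,x)$ and $L$-Lipschitz in $x$. For every $u\in\mathcal U$ we have $\theta^u(t,x)\in\mathbb V(t,x)$ a.s., so that*
$$V(t,x,\lambda)=\min_{y\in\mathbb V(t,x)}\lambda\cdot y.$$
*Every $u$-trajectory on $[t,s]$ with $(X(t),Y(t))=(x,y)$ satisfies*

$$
\operatorname{dist}(y,\mathbb V(t,x))\le C\big\|\operatorname{dist}(Y(s),\mathbb V(s,X(s)))\big\|_2.\tag{20}
$$

*Proof.* Compactness, convexity and the Lipschitz property follow from (6), Lemma 4 and (3), respectively.

On $[t,T]$, every control is a limit in measure of controls that coincide with an element of $\mathcal U^t$ on each set of a finite $\mathcal F_t$-partition. Locality and Lemma 2 then give $\theta^u(t,x)\in\mathbb V(t,x)$.

By convexity, $\mathbb E\theta^u(t+\delta,x)\in\mathbb V(t+\delta,x)$. Apply (7) to $u\in\mathcal U^t$, and then to $u\in\mathcal U^{t+\delta}$ taken constant before $t+\delta$. This shows that the Hausdorff distance between $\mathbb V(t,x)$ and $\mathbb V(t+\delta,x)$ is at most $C(1+|x|)\sqrt\delta$.

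For (20), choose $u^j\in\mathcal U^s$ such that $\{\theta^{u^j}(s,x')\}_j$ is dense in $\mathbb V(s,x')$ for all $x'$. After time $s$, replace $u$ by the first $u^j$ for which
$$|Y(s)-\theta^{u^j}(s,X(s))|\le\operatorname{dist}(Y(s),\mathbb V(s,X(s)))+\varepsilon.$$
Apply (5) to the resulting control and let $\varepsilon\downarrow0$. ∎

For a symmetric matrix $M$ of order $n+m$, with blocks $M_{xx},M_{x\lambda},M_{\lambda x},M_{\lambda\lambda}$, write
$$M[\sigma,\eta]=\sigma\cdot M_{xx}\sigma+2\eta\cdot M_{\lambda x}\sigma+\eta\cdot M_{\lambda\lambda}\eta.$$
For $z,\eta\in\mathbb R^{m\times d}$, with the coefficients evaluated at $(t,x,y,z,u)$, put
$$\mathcal G(t,x,\lambda,p,y,M;u,z,\eta)=p\cdot b+\lambda\cdot f-\eta\cdot z+\tfrac12M[\sigma,\eta].$$
Fix $N>K$ and let $R=N(|p|+|\lambda|)$. The generalized Hamiltonian function is

$$
G(t,x,\lambda,p,y,M)=\inf_{u,z}\ \max_{|\eta|\le R}\ \mathcal G.\tag{21}
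$$

Writing a Lipschitz nonlinearity as a min-max is a familiar device from differential games. Since $N>K$, for $\lambda\ne0$ the maximum in (21) tends to $+\infty$ with $|z|$, locally uniformly. Hence $G$ is finite and continuous for $\lambda\neq0$. The generalized HJB equation is

$$
V_t+G(t,x,\lambda,V_x,V_\lambda,D^2_{x,\lambda}V)=0\quad(0<t<T,\ \lambda\ne0),\qquad V(T,x,\lambda)=\lambda\cdot\phi(x).\tag{22}
$$

For smooth functions that are concave in $\lambda$, the constant $N$ disappears.

**Lemma 8.** *If $\lambda\ne0$ and $M_{\lambda\lambda}\le0$, the constraint on $\eta$ in (21) can be dropped, and*

$$
G=\inf_{u,\eta}\Big\{p\cdot b+\lambda\cdot f+\tfrac12\sigma\cdot M_{xx}\sigma-\tfrac12\eta\cdot M_{\lambda\lambda}\eta\Big\}\Big|_{z=M_{\lambda x}\sigma+M_{\lambda\lambda}\eta}.\tag{23}
$$

*Proof.* Given $(u,z)$, let $\eta$ maximize $\mathcal G$ on the ball. Then $M_{\lambda x}\sigma+M_{\lambda\lambda}\eta=z+a\eta$ for some $a\ge0$ with $a(R-|\eta|)=0$. For $z^*=z+a\eta$, the same $\eta$ is an unconstrained maximizer, and
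$$\mathcal G(u,z^*,\eta)-\mathcal G(u,z,\eta)\le K(|p|+|\lambda|)aR-aR^2\le0.$$
This proves the first assertion. A concave quadratic function that is bounded above attains its supremum at a critical point. Evaluating $\mathcal G$ there gives (23). ∎

A continuous function $v$ is a viscosity subsolution if $\psi_t+G\ge0$, with the derivatives of $\psi$ inserted in $G$, at every local maximum of $v-\psi$ with $\psi$ smooth. Supersolutions are defined by the reverse inequality at local minima.

Let $\mathcal C$ be the class of continuous functions $v$ on $[0,T]\times\mathbb R^n\times\mathbb R^m$ that are concave and positively homogeneous of degree one in $\lambda$, and satisfy
$$|v(t,x,\lambda)-v(t,x',\lambda)|\le\ell|\lambda||x-x'|$$
for some $\ell$. By Lemma 7, $V\in\mathcal C$.

**Theorem 9.** *Let (H1), (H2) and (H4) hold. There is a constant $N_0>K$, depending only on $K,L,T$ and the dimensions, such that for every $N\ge N_0$ the function $V$ is the unique viscosity solution of (22) in $\mathcal C$.*

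*Proof.* The terminal condition is clear. In Steps 1 and 2, a test function $\psi$ touches $V$ at $(t,x,\lambda)$, and $(c,p,y,M)$ denotes $(\psi_t,\psi_x,\psi_\lambda,D^2\psi)$ at that point.

*Step 1: $V$ is a supersolution.* Let $\psi\le V$ near the point, and suppose that $c+G>2\kappa>0$. Choose a Borel function $\eta_0(u,z)$ with $|\eta_0|\le R$ and $c+\mathcal G(u,z,\eta_0)>2\kappa$. For $u\in\mathcal U^t$ and $\Theta=\Theta^{t,x;u}$, define $\Lambda(t)=\lambda$ and
$$d\Lambda=\alpha\,ds+\eta\,dW,\qquad\alpha=-A\operatorname{sgn}(Y-y),\qquad\eta=\eta_0(u,Z)-\gamma\operatorname{sgn}Z.$$
The constants $A>0$ and $\gamma\in(0,1]$ are chosen below. Let $\tau$ be the exit time of $(s,X,\Lambda)$ from the ball of small radius $\rho$ about $(t,x,\lambda)$.

Up to $\tau$, the process $Y$ is bounded, and $\Gamma=\Lambda\cdot Y-\psi(s,X,\Lambda)\ge0$ by Lemma 7. The drift of $\Gamma$ is
$$\alpha\cdot(Y-\psi_\lambda)-\psi_t-\mathcal G(s,X,\Lambda,\psi_x,Y,D^2\psi;u,Z,\eta).$$
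By (H1) and (H4), it is at most
$$-2\kappa+(C-A)|Y-y|+C\gamma-\gamma|Z|+o_\rho(1)(1+A+|Z|),$$
where $C$ does not depend on $A,\gamma,\rho$. Take $A=C$, then $\gamma$ small, and then $\rho$ small. The drift is then at most $-\kappa$, so
$$\lambda\cdot\theta^u(t,x)-V(t,x,\lambda)=\Gamma(t)\ge\kappa\,\mathbb E[\tau-t].$$
By (7) and the boundedness of $\alpha$ and $\eta$, the right side has a positive lower bound independent of $u$. This contradicts the definition of $V$.

*Step 2: $V$ is a subsolution.* Let $\psi\ge V$ near the point. Then $y$ is a supergradient of $V(t,x,\cdot)$, so $y\in\mathbb V(t,x)$ and $\lambda\cdot y=V(t,x,\lambda)$. Suppose that $c+G<0$. After slightly increasing $c$ and $M$, this still holds, and for small $\delta\ge0$, $\xi$ and $\nu$ we have

$$
V(t+\delta,x+\xi,\lambda+\nu)\le(\lambda+\nu)\cdot y+c\delta+p\cdot\xi+\tfrac12M[\xi,\nu].\tag{24}
$$

For any quadratic function $Q$, concave or not, strong duality holds on a ball [25, Appendix B]:
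$$\max_{|\eta|\le R}Q(\eta)=\min_{a\ge0}\sup_\eta\big\{Q(\eta)+\tfrac a2(R^2-|\eta|^2)\big\}.$$
Hence there are a constant pair $(u,z)$ and a number $a\ge0$ such that

$$
c+\sup_\eta\big\{\mathcal G(u,z,\eta)-\tfrac a2|\eta|^2\big\}+\tfrac a2R^2<0.\tag{25}
$$

Increasing $a$ slightly, we may assume that $a>0$ and $M_{\lambda\lambda}<aI$.

Let $b^0,\sigma^0,f^0$ be the coefficients at $(t,x,y,z,u)$, and put $s=t+\delta$. Let $\hat Y=y+z(W-W(t))$. Let $\hat X$ solve the first equation of (1) from $(t,x)$, with $(\hat Y,z,u)$ inserted. Define $D$ by requiring that $\hat Y(s)+D$ be the projection of $\hat Y(s)-a\lambda$ onto $\mathbb V(s,\hat X(s))$.

With $\nu=D/a$, this projection minimizes $y'\mapsto(\lambda+\nu)\cdot y'$ on that set. Therefore
$$\lambda\cdot D+\frac{|D|^2}{2a}=V(s,\hat X(s),\lambda+\nu)-(\lambda+\nu)\cdot\hat Y(s)-\frac a2|\nu|^2.$$
The vector $D$ is a continuous function of $(s,\hat X(s),\hat Y(s))$, has linear growth, and vanishes at $(t,x,y)$. Thus (24) applies outside an event of probability $O(\delta^3)$, whose contribution to the expectations below is $o(\delta)$.

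Put $\xi=\hat X(s)-x$ and $\chi=\hat Y(s)-y$. By (24), the right side of the last display is at most
$$c\delta+p\cdot\xi-\lambda\cdot\chi+\max_{\nu'}\big\{\tfrac12M[\xi,\nu']-\nu'\cdot\chi-\tfrac a2|\nu'|^2\big\}.$$
The maximum is a quadratic form in $(\xi,\chi)$. Up to $o(\delta)$, its expectation is $\delta$ times the sum of its values at the $d$ columns of $(\sigma^0,z)$. Also $\mathbb E\xi=\delta b^0+o(\delta)$ and $\mathbb E\chi=0$. Hence

$$
\lambda\cdot(\mathbb ED+\delta f^0)+\frac{\|D\|_2^2}{2a}\le\delta\Big(c+\sup_\eta\big\{\mathcal G(u,z,\eta)-\tfrac a2|\eta|^2\big\}\Big)+o(\delta).\tag{26}
$$

Write $D=\mathbb ED+\int_t^s\zeta\,dW$. Solve both equations of (1) forward on $[t,s]$, with control $u$, with $Z=z+\zeta$, and with initial values $x$ and $y^\delta=y+\mathbb ED+\delta f^0$. Standard SDE estimates give $\|\sup|Y-\hat Y|\|_2\le C\|D\|_2+O(\delta)$. Since $Y(s)-\hat Y(s)-D=\int_t^s(f^0-f)$, they also give
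$$\|X(s)-\hat X(s)\|_2+\|Y(s)-\hat Y(s)-D\|_2\le C\sqrt\delta\,\|D\|_2+o(\delta).$$
For small $\delta$, this $C$ depends only on $K$ and the dimensions. By (20) and the Lipschitz property of $\mathbb V$,
$$\operatorname{dist}(y^\delta,\mathbb V(t,x))\le N_0\sqrt\delta\,\|D\|_2+o(\delta).$$
This defines $N_0$, which we take larger than $K$. Since $y$ minimizes $y'\mapsto\lambda\cdot y'$ on $\mathbb V(t,x)$, and $N_0|\lambda|\le R$,
$$0\le\lambda\cdot(\mathbb ED+\delta f^0)+R\sqrt\delta\,\|D\|_2+o(\delta).$$
But $R\sqrt\delta\,\|D\|_2\le\|D\|_2^2/(2a)+aR^2\delta/2$. For small $\delta$, this contradicts (25) and (26).

*Step 3: comparison.* Let $v_1,v_2\in\mathcal C$ be a subsolution and a supersolution, with $v_1\le v_2$ at some time $t_1>0$. We prove the same inequality on $[t_0,t_1]$, where $t_0=(t_1-\delta)^+$ and $\delta$ does not depend on $t_1$. Uniqueness then follows by iteration.

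Choose $\ell\ge1$ as in the definition of $\mathcal C$, and so large that $|v_i|\le\ell|\lambda|(1+|x|^2)^{1/2}$. Then $v_i$ is Lipschitz in $\lambda$ with constant $\ell(1+|x|^2)^{1/2}$. For $\varepsilon>0$, put $\rho=(1+|x'|^2)^{1/2}$ and
$$S=\tfrac12|x-x'|^2+\tfrac12|\lambda|^2+\varepsilon\rho^4,\qquad a(t)=2\ell^2+\frac{t_1-t}{\delta},\qquad\Psi=a(t)S+\frac{|\lambda-\lambda'|^2}{2\varepsilon\rho^2}.$$
We claim that, for $t_0<t\le t_1$,

$$
\Phi:=v_1(t,x,\lambda)-v_2(t,x',\lambda')-\Psi-\frac{\varepsilon}{t-t_0}\le0.\tag{27}
$$

If $t=t_1$, or $\lambda=0$, or $\lambda'=0$, then
$$v_1(t,x,\lambda)-v_2(t,x',\lambda')\le\ell|\lambda||x-x'|+\ell\rho|\lambda-\lambda'|\le\Psi/2.$$
In general, the same bound holds with the extra term $2\ell\rho|\lambda|$, so $\Phi\to-\infty$ at infinity. If (27) fails, $\Phi$ therefore has a positive maximum at a point with $t_0<t<t_1$ and $\lambda,\lambda'\ne0$.

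We apply the parabolic theorem of sums [26, Theorem 8.3], with time reversed. For every $\iota>0$ it gives a limiting superjet $(c,p,y,M)$ of $v_1$ and a limiting subjet $(c',p',y',M')$ of $v_2$ such that
$$(p,y)=\nabla_{x,\lambda}\Psi,\qquad(p',y')=-\nabla_{x',\lambda'}\Psi,\qquad c-c'\le-S/\delta,$$
$$\operatorname{diag}(M,-M')\le D^2\Psi+\iota(D^2\Psi)^2.$$
A prime on $G$, $\mathcal G$ or a coefficient will mean evaluation at the primed arguments. The viscosity inequalities give

$$
S/\delta\le G-G'.\tag{28}
$$

Note that $2\ell^2\le a\le2\ell^2+1$. Differentiating $\Psi$, we find
$$p=a(x-x'),\qquad y-y'=a\lambda,\qquad y'=\frac{\lambda-\lambda'}{\varepsilon\rho^2},\qquad p-p'=\Big(4a\varepsilon\rho^2-\frac{|\lambda-\lambda'|^2}{\varepsilon\rho^4}\Big)x'.$$
Since $|y'|\le\ell\rho$, it follows that $\Delta:=|p-p'|+|\lambda-\lambda'|\le C\varepsilon\rho^3$. Here and in the rest of the proof, $C$ depends only on $K,N,\ell$ and the dimensions.

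Concavity of $v_2$ gives $M'_{\lambda\lambda}\le0$. By Lemma 8, the variable $\eta$ in $G'$ may be taken unconstrained. Fix any $(u,z)$, and let $\eta$ attain the maximum in (21) for the unprimed arguments. Then $|\eta|^2\le CS$. Set $\eta'=\eta-K\Delta\operatorname{sgn}z$.

The first-order terms of $\mathcal G(u,z,\eta)-\mathcal G'(u,z,\eta')$ satisfy
$$p\cdot(b-b')+\lambda\cdot(f-f')\le CS,$$
$$(p-p')\cdot b'+(\lambda-\lambda')\cdot f'-(\eta-\eta')\cdot z\le K\Delta(1+|x'|+|y'|)\le CS.$$
Next, $|\sigma-\sigma'|^2\le CS$ and $|\sigma'|\le C\rho$. So the quadratic form $D^2\Psi$, summed over the columns of $(\sigma,\eta,\sigma',\eta')$, is at most
$$C\Big(|\sigma-\sigma'|^2+|\eta|^2+\varepsilon\rho^2|\sigma'|^2+\frac{|\eta-\eta'|^2}{\varepsilon\rho^2}+\frac{|\lambda-\lambda'|^2|\sigma'|^2}{\varepsilon\rho^4}\Big)\le CS.$$
These columns are bounded independently of $(u,z,\iota)$. Hence the term containing $\iota$ is at most $S$ when $\iota$ is small.

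We conclude that $G-G'\le CS$. Since $S>0$, this contradicts (28) when $\delta<1/C$, and (27) is proved.

Finally, take $x=x'$ and $\lambda=\lambda'$ in (27), and let $\varepsilon\downarrow0$. This gives $v_1-v_2\le a|\lambda|^2/2$. The left side is homogeneous of degree one in $\lambda$. Scaling $\lambda$ to zero therefore yields $v_1\le v_2$ on $(t_0,t_1]$, and by continuity also at $t_0$. ∎

### 3.3. The Smooth Case

**Theorem 10.** *In the setting of Theorem 5, let (H4) hold, let $h_y(\bar Y(0))\ne0$, and let $N\ge N_0$. Suppose that $V,V_x,V_\lambda$ are of class $C^{1,2}$ for $t<T$ and $\lambda\ne0$. With the derivatives evaluated at $(s,\bar X(s),q(s))$, we have, for a.e. $s$ and almost surely,*

$$
p=V_x,\quad\bar Y=V_\lambda,\quad k=V_{xx}\sigma+V_{x\lambda}H_z,\quad\bar Z=V_{\lambda x}\sigma+V_{\lambda\lambda}H_z,\tag{29}
$$

$$
-V_t=\mathcal G(\bar u,\bar Z,H_z)=\max_\eta\mathcal G(\bar u,\bar Z,\eta)=\min_{u,z}\sup_\eta\mathcal G(u,z,\eta).\tag{30}
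$$

*Proof.* The first two identities in (29) follow from (14). Since $q$ never vanishes, we may apply Itô's formula to them. Comparing martingale parts gives the other two. Comparing the drifts of the two sides of (13) gives the first equality in (30). The formula for $\bar Z$ says that $H_z$ is a critical point of the concave function $\mathcal G(\bar u,\bar Z,\cdot)$, which gives the second. The third follows from Theorem 9 and Lemma 8. ∎

For a decoupled system with $m=1$ and $h(y)=-y$, we have $V(t,x,\lambda)=-\lambda v(t,x)$ for $\lambda<0$, where $v$ is the value function of [10]. Our $q$ is the negative of theirs, and (29)–(30) reduce to the relations of [10, Theorem 5]. The term $V_{\lambda\lambda}H_z$ has no scalar counterpart. It describes the motion of $\bar Y$ along the boundary of the attainable set.

## 4. Applications to Financial Optimization

### 4.1. A Pooled Fund

Let $d=1$. Suppose that $m$ investors share a fund whose wealth satisfies
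$$dX=\Big[\rho_sX+(\mu_s-\rho_s)\pi-\sum_ic_i\Big]ds+\sigma_s\pi\,dW,\qquad X(0)=x_0,$$
with bounded progressively measurable market coefficients. The control $u=(\pi,c_1,\dots,c_m)$ takes values in an arbitrary bounded set, so discrete lot sizes are allowed.

Investor $i$ has a recursive utility $Y_i$ with generator $f_i(s,x,y_i,z_i,u)$ and terminal function $\phi_i$. These satisfy (H1) and (H3) but need not be concave. We call a control *efficient* if no other control gives every investor a strictly larger initial utility.

**Theorem 11.** *A control $\bar u$ is efficient if and only if it maximizes $\lambda\cdot Y(0)$ for some nonzero $\lambda\in[0,\infty)^m$. In that case, at each time $s$ it almost surely maximizes $\sum_iq_i(s)Y_i(s)$ among all continuations from $\bar X(s)$, where*

$$
q_i(s)=\lambda_i\exp\Big\{\int_0^s\big(\partial_{y_i}f_i-\tfrac12|\partial_{z_i}f_i|^2\big)dr+\int_0^s\partial_{z_i}f_i\,dW\Big\}\tag{31}
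$$

*and the derivatives are taken along the trajectory of $\bar u$.*

*Proof.* By Lemma 4, the closure of the set of initial utility vectors is convex. Efficiency means that it does not meet the open set $\bar Y(0)+(0,\infty)^m$. Separation gives $\lambda$, and the converse is immediate. Now apply Theorem 5 with $h(y)=-\lambda\cdot y$. The forward component of (8) is the negative of (31). ∎

Thus efficient plans are described by stochastic welfare weights, as in [17], without concavity.

### 4.2. A Leader and a Follower

A leader announces $u$. A follower then chooses a trading rate $w$ for the inventory
$$dX=(w+b_0(s,u))\,ds+\sigma_0(s,u)\,dW,$$
so as to minimize $\mathbb E[\int_0^T(\frac12|w|^2+l(s,X,u))\,ds+g(X(T))]$. Here $l$ and $g$ are convex in $x$. The follower's best response is $w=-P$, where
$$-dP=l_x\,ds-Q\,dW,\qquad P(T)=g_x(X(T)).$$
The leader's cost is $Y_0(0)$, where $Y_0$ solves a scalar BSDE with generator $f_0(s,X,P,Y_0,Z_0,u)$ and terminal value $\phi_0(X(T))$. This is a fully coupled system with $Y=(Y_0,P)$. Assume that its coefficients satisfy (H1) and (H3).

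Then (H2) holds for every $T$. Indeed, for two solutions with the same $u$, Itô's formula and convexity give
$$\mathbb E_t\int_t^T|\Delta P|^2ds\le\Delta P(t)\cdot\Delta X(t).$$
Hence
$$|\Delta P(t)|^2\le C\,\mathbb E_t\sup|\Delta X|^2\le C\big(|\Delta X(t)|^2+|\Delta P(t)||\Delta X(t)|\big).$$
So $|\Delta P(t)|\le C|\Delta X(t)|$. This bound allows the short-time construction to be iterated, and the bound for $Y_0$ follows from the usual BSDE estimate.

Write $q=(q_0,q_P)$, with $q(0)=(1,0)$. The process $q_0$ is a stochastic exponential, so it is positive. By Theorem 5, at each time $s$ an optimal announcement minimizes
$$Y_0(s)+\frac{q_P(s)}{q_0(s)}\cdot P(s)$$
among all continuations. This is a continuous-time form of the multiplier principle of [18], with no convexity in the leader's problem.

### 4.3. Two Examples

**Example 12 (the weights can be forced).** Let $m=2$, $d=1$ and $b=\sigma=\phi=0$. Let $U$ be the closed unit disc, and let $f=u+Oz$, where $O$ is the rotation through a right angle. Take $h(y)=\lambda\cdot y$ with $\lambda\ne0$.

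Then $dq=O^\top q\,dW$, so $|q(s)|=|\lambda|e^{s/2}$. For every control, $q(t)\cdot Y(t)=\mathbb E_t\int_t^Tq\cdot u\,ds$. Thus $\bar u=-q/|q|$ is optimal, and
$$V(t,x,\lambda)=-2\big(e^{(T-t)/2}-1\big)|\lambda|.$$
The attainable sets are discs. Therefore every nonzero weight for which $\bar u$ remains optimal at a time $s<T$ is a positive multiple of $q(s)$. The direction of $q$ is a Brownian motion on the circle. In particular, Bellman's principle with the fixed weight $\lambda$ fails.

**Example 13 (the structure is needed).** Let $T=1$, $U=[-1,1]$, $dX=u\,ds$, $X(0)=0$ and $f=0$. Take $\phi(x)=(x,x^3)$ and $h(y)=y_2+2y_1^2$. Terminal functions are modified outside $[-2,2]$ to be smooth and Lipschitz. Now make one of the following changes.

- (a) Remove the noise, so that controls are deterministic.
- (b) Use the quadratic generator $f=(0,2|z_1|^2)$.
- (c) Add a state $d\tilde X=Z_1\,dW$ with $\tilde X(0)=0$, and add $2\tilde x^2$ to $\phi_2$.

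In cases (b) and (c), the change adds $2\operatorname{Var}X(1)$ to $Y_2(0)$. In all three cases,
$$J(u)=\mathbb E[X(1)^3+2X(1)^2]\ge0,$$
so $\bar u=0$ is optimal and $\bar Y=0$.

At any time $s<1$, constant continuations give $Y(s)=(a,a^3)$ for all $|a|\le1-s$. Every nonzero linear form takes a negative value on this arc. So in each of the three cases, no nonzero weight makes $\bar u$ optimal at time $s$.

## 5. Concluding Remarks

For scalar recursive problems, the adjoint process $q$ only rescales the gradient of the value function. For vector-valued problems satisfying (H1)–(H3), it supplies the weights under which an optimal control remains optimal. This holds without convexity because Brownian lotteries make the attainable sets convex. Example 13 shows that the conclusion can fail without noise, with a quadratic generator, or with $Z$ in the forward diffusion coefficient.

Several cases are not covered. Our Lipschitz assumptions exclude quadratic costs with unbounded controls, such as the portfolio example of [10]. For nonsmooth $V$ we have proved first-order relations only, whereas second-order inclusions are known when $m=1$ [11, 12]. We also do not know what replaces Theorem 5 for fully coupled systems that violate (H2).
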